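# Coarse-to-Fine Search and Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation needed to search a tree of pose cells, each carrying a binary test whose negative answer eliminates the cell. Coarse-to-fine testing is optimal when the tests are independent and their costs and powers are suitably ordered, but in general it can be arbitrarily bad. We give one randomized strategy for all trees, costs and powers. With $n$ independent tests, it finds all surviving poses at a mean cost within a factor $O(\log\log n)$ of the best adaptive strategy. To our knowledge, the best previous factor was $O(\log n)$. Independence can be relaxed: if the power of each test given all the others, divided by its nominal power, stays in one interval $[a,\kappa a]$, the factor is $O(\kappa\log\log n)$. Both statements follow from an inequality, valid for every individual image, which compares the strategy with a minimum cut. The same order holds for deciding whether any pose survives, provided false alarms are isolated in a sense we specify. Our strategy scans the poses once, in any prescribed order, and among such strategies the order $\log\log n$ cannot be improved.

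## 1 Introduction

We study the problem of ordering the tests in a hierarchical object detector. The possible poses of an object are recursively divided into cells. Each cell has a test which never misses an object with a pose in that cell, so a negative answer eliminates the whole cell. A pose survives if all the tests above it are positive, forming a "chain of ones." Nearly every image is background, and performance is therefore measured by mean computation under the background distribution.

This formulation is due to Fleuret and Geman (2001), who argued that minimizing computation should be a starting point in designing vision algorithms. In their model the tests are independent, power (the probability of rejecting background) depends only on depth and increases with it, and cost is a convex function of power. Depth-first, coarse-to-fine testing is then the optimal way to decide whether there is a chain of ones; see also (Jung 2001). Blanchard and Geman (2005) considered finding all the surviving poses. For independent tests, they proved that coarse-to-fine testing is optimal if the ratio of cost to power at each cell is at most the sum of the ratios at its children. They singled out independence as their strongest assumption.

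Tests which are learned from data need not satisfy these conditions. Two questions then arise. How much computation does a given hierarchy require? And how should it be searched? We answer both up to a factor $O(\log\log n)$, for arbitrary trees, costs and powers, whenever the dependence among the tests is bounded.

Give each test a weight equal to its cost divided by its power. On a given image, consider the lightest set of negative tests which eliminates every pose that can be eliminated. This is a minimum cut in the tree. Up to the factor above, the optimal mean computation is the mean weight of this cut.

The difficulty is that the cut depends on the image and can only be located by paying for tests. Our strategy works inside a cell until it has spent enough there to justify testing the cell itself. A constant loss at each level would be multiplied through the tree. We choose the spending limits at random, in such a way that a premature coarse test is almost exactly compensated by the work it saves. The resulting inequality holds image by image, and the strategy uses no model for the background beyond one nominal power per test.

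## 2 Organization of the Paper

The hierarchy is defined in §3 and the performance criteria in §4. The strategy is described in §5 and the results are stated in §6. They are compared with earlier work in §7, and their limitations are discussed in §8. The longer proofs appear in the Appendices.

## 3 Pose Decomposition

The cells are the nodes of a finite rooted tree, whose leaves we call poses. The *chain* of a node is the path from the root to that node, inclusive. There are at most $n$ nodes, where $n\ge2$, and at most $D$ nodes on any chain. A node may have a single child. A series of tests of increasing complexity for one cell is therefore just a path, and the search over poses and over complexities is treated as one problem.

Each node $v$ carries a binary test $f_v$, a cost $c_v>0$ and a *nominal power* $\beta_v\in(0,1]$. Its *weight* is
$$r_v=c_v/\beta_v .$$
An image determines a vector $x=(x_v)$ of outcomes, and we call $v$ a *zero* if $x_v=0$.

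A *cut* is a set of zeros which meets the chain of every pose whose chain contains a zero. Let
$$Y(x)=\min\Big\{\sum_{v\in Q}r_v:\ Q\text{ is a cut}\Big\}.$$
This can be computed from $x$ in one pass from the leaves to the root.

## 4 Performance Constraints

A *strategy* $T$ performs tests one at a time, without repetition. It may be adaptive and randomized. It is *complete* if, when it stops, it has for every pose either observed a zero on the chain or observed the entire chain. Postprocessing of the surviving poses, as in (Blanchard & Geman 2005), is included by placing below each pose a further test which is always zero on background.

Let $C(T)$ be the total cost of the tests performed. Let $P_0$ be the background distribution, and let $E_0$ denote expectation over both the image and the strategy. The goal is to minimize $E_0C(T)$. The strategies with which we compare ours may depend on $P_0$ in any way and need only be complete with probability one.

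Our hypothesis on the background is:

**($\mathcal H$)** *There are constants $a>0$ and $\kappa\ge1$ such that, for every $v$, almost surely,*
$$a\beta_v\ \le\ P_0(f_v=0\mid f_u,\ u\ne v)\ \le\ \kappa a\beta_v .$$

Independent tests with powers $\beta_v$ have $a=\kappa=1$. More generally, suppose $P_0$ has density proportional to $e^{H(x)}$ relative to that product measure, and changing one coordinate changes $H$ by at most $\Delta$. Then $\mathcal H$ holds with $\kappa=e^{2\Delta}$, whatever the pattern of interactions.

Define the *charge* $Z(T)$ to be the total weight of the zeros observed by $T$. The following conversion between cost and charge is standard for independent tests (Blanchard & Geman 2005).

**Lemma 1:** *Under $\mathcal H$, every strategy satisfies*
$$a\,E_0C(T)\le E_0Z(T)\le \kappa a\,E_0C(T).$$

**Proof:** Whether $T$ performs $f_v$ is determined by its own randomness and by the outcomes of the other tests. Conditioning on these, the probability that $f_v$ is performed and equals zero lies between $a\beta_v$ and $\kappa a\beta_v$ times the probability that it is performed. Multiply by $r_v$ and sum over $v$. ∎

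The zeros observed by a complete strategy form a cut. Hence, under $\mathcal H$,
$$E_0C(T)\ \ge\ \frac{E_0Y}{\kappa a}\qquad\text{for every complete }T. \tag{1}$$

## 5 Summary of the Algorithm

### 5.1 Thresholds

Put
$$h=\min\{D,\ln n\},\qquad L=\ln(5h),\qquad K=66L .$$
Notice that $L>1$. The *scale* $s_v$ of a node is the smallest number $4^i$, $i\in\mathbb Z$, which is at least $r_v$. For each scale $s$, draw an independent exponential variable $\xi_s$ with mean one. Every node $v$ of scale $s$ receives the threshold
$$\tau_v=2s\,\big(2L-\min\{\xi_s,L\}\big)\ \in\ [2Ls,\,4Ls]. \tag{2}$$
Each node also has a *meter*, initially zero.

### 5.2 Search

To *deposit* an amount at a node $w$, raise the meters of all untested nodes on the chain of $w$, together and at the same rate, by that amount. Whenever a meter reaches its threshold, perform the corresponding test, breaking ties from coarse to fine.

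- If the answer is one, continue the deposit.
- If the answer is zero, at a node $u$, abandon the rest of the deposit and delete the subtree rooted at $u$. Then deposit $2s_u$ at the parent of $u$, if there is one.

A deposit also ends when no untested node remains on the chain.

The strategy $T^\circ$ visits the poses in any fixed order. At each pose which has not been deleted, it deposits an infinite amount. It moves on when that deposit, and all those it sets off, have ended.

Clearly $T^\circ$ is complete. The deposits are only bookkeeping, and finding the next meter to reach its threshold takes $O(D)$ operations.

## 6 Sequential Testing

### 6.1 A Bound for Every Image

The main result involves no assumption about the background.

**Theorem 1:** *For every tree, all positive weights, every order of the poses and every outcome vector $x$,*
$$E\,Z(T^\circ)\ \le\ K\,Y(x),$$
*where the expectation is over the thresholds only.*

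The proof is in Appendix A.

### 6.2 Mean Computation

Combining Theorem 1 with Lemma 1 and (1) gives:

**Theorem 2:** *Under $\mathcal H$,*
$$\frac{E_0Y}{\kappa a}\ \le\ \min_{T\text{ complete}}E_0C(T)\ \le\ E_0C(T^\circ)\ \le\ \frac{K\,E_0Y}{a}.$$
*In particular, $T^\circ$ is within a factor $66\,\kappa\ln(5\min\{D,\ln n\})$ of optimal.*

**Notes:** i) The strategy does not depend on $a$ or $\kappa$. The factor $\kappa K$ therefore persists for any mixture of distributions which satisfy $\mathcal H$ with the same nominal powers and the same $\kappa$, even if $a$ varies without bound. An example is a level of clutter which changes from scene to scene and rescales all the powers together.

ii) Strategies which never test a cell after one of its descendants admit no such bound. Take a path of three nodes with costs $1,\epsilon,1/\epsilon$ and powers $1,1-\epsilon,1$, listed from the root. Every such strategy has mean cost at least $1$. Testing the middle node and then, if necessary, the root has mean cost $2\epsilon$.

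iii) The quantity $E_0Y$ can be estimated by evaluating all the tests on a sample of background images. Under $\mathcal H$, hierarchies can thus be compared, up to the factor in the theorem, without optimizing over strategies.

### 6.3 Detecting a Chain of Ones

The detector in (Fleuret & Geman 2001) reports one bit: $F=1$ if some pose has a chain of ones, and $F=0$ otherwise. A strategy *evaluates* $F$ if it stops only after observing either such a chain or a zero on the chain of every pose. Let $T^\circ_F$ be $T^\circ$ stopped at the first chain of ones.

Number the poses in the order of visitation. Let $\mathcal F_i$ be generated by the tests on the first $i$ chains, and let $G_i$ be the event that each of these chains contains a zero. We say that false alarms are *$\delta$-isolated* if
$$P_0(F=0\mid\mathcal F_i)\ge\delta\quad\text{on }G_i,\text{ for every }i\ge1. \tag{3}$$
In words, a search which has met no alarm so far is never almost certain to meet one later.

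**Theorem 3:** *Under $\mathcal H$ and (3), every strategy $T$ which evaluates $F$ satisfies*
$$E_0C(T^\circ_F)\ \le\ \frac{\kappa K}{\delta}\,E_0C(T).$$

The proof is in Appendix B.

**Example:** Visit a complete binary tree from left to right, and suppose every test is positive with conditional probability at most $p<1/2$ given the others. The unvisited poses lie in subtrees hanging from the current chain, at most one with $j$ levels for each $j$. Given everything outside it, such a subtree has a path of ones from its root to a leaf with probability at most $2^{j-1}p^j$. Thus (3) holds with
$$\delta=\prod_{j\ge1}\Big(1-\tfrac12(2p)^j\Big)>0,$$
whatever the depth and the costs.

### 6.4 Tolerance and Reusable Tests

Real tests sometimes miss objects, and one may prefer to eliminate a pose only after $k$ zeros. Also, one test may serve several cells, as when parts are reused or when overlapping windows are written as unions of cells. Since Theorem 1 holds for every $x$, it accommodates both.

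Call a strategy *$k$-complete* if, for every pose, it observes either $k$ zeros on the chain or the entire chain. Let $z_\ell$ be the number of zeros on the chain of the pose $\ell$. Let $Y_k(x)$ be the least weight of a set of negative tests which includes at least $\min\{k,z_\ell\}$ from the chain of each $\ell$. A shared test is counted only once in the cost, in the charge and in $Y_k$.

**Theorem 4:** *Suppose each test is attached to at most $b$ nodes, no two on the same chain. For every $k\ge1$ there is a $k$-complete strategy, consisting of $k$ runs of $T^\circ$, whose expected charge is at most $bK\,Y_k(x)$ for every $x$. If the distinct tests satisfy $\mathcal H$, its mean cost is at most $b\kappa K$ times that of any $k$-complete strategy.*

The factor does not depend on $k$. The proof is in Appendix C.

### 6.5 The Price of a Single Scan

Given an order of the poses, call a strategy *scanning* if it visits them in that order, performs tests only on the chain of the current pose, and leaves a pose only after eliminating it or observing its whole chain. The strategy $T^\circ$ is scanning.

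**Theorem 5:** *For infinitely many $n$ there are a tree with $n$ nodes, independent tests and an order of the poses for which every scanning strategy, even one which knows $P_0$, has mean cost at least $\frac17\ln\ln n$ times the minimum over complete strategies.*

The proof is in Appendix D. Together with Theorem 2, this shows that for independent tests the worst-case price of a prescribed scan has order exactly $\log\log n$.

## 7 Comparisons

The results in (Fleuret & Geman 2001), (Jung 2001) and (Blanchard & Geman 2005) give exact optimality within their models. Ours give approximate optimality with no condition relating costs, powers and the shape of the tree. Top-down search under a constraint on computation is optimized by dynamic programming in (Meinshausen, Bickel & Rice 2009).

Finding all surviving poses is the tree-structured case of shared filter evaluation (Munagala, Srivastava & Widom 2007). The greedy and harmonic algorithms of Liu, Parthasarathy, Ranganathan and Yang (2008), which apply to arbitrary overlaps, give factors $O(\log n)$ and $2D$ here. These are the best earlier guarantees we know for arbitrary costs and powers. On trees, Theorem 2 replaces the smaller of the two by its logarithm, up to a constant.

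The function $F$ is an and-or tree. Depth-first strategies are optimal for such trees of depth two, but not in general (Greiner, Hayward, Jankowska & Molloy 2006). The guarantees for monotone formulas in (Allen, Hellerstein, Kletenik & Ünlüyurt 2013), applied to $F$, are at least linear in the number of poses or exponential in $D$. That paper also bounds the cost of the observed zeros input by input, as in Theorem 1, with factors $D$ and $1+\ln n$. Other certification problems with correlated tests are studied in (Ghuge, Moondra & Singh 2026).

Several ingredients of our argument are borrowed.

- Raising meters until one is full is the primal-dual method of Bar-Yehuda and Even (1981). An adaptive version appears in (Deshpande, Hellerstein & Kletenik 2013).
- Bounding an adaptive search by an off-line problem with modified weights, as in (1), is developed generally in (Singla 2018).
- Exponential thresholds come from the rent-or-buy problem (Karlin, Manasse, McGeoch & Owicki 1994). Trading a small loss in one case against a large loss in the other is studied in (Purohit, Svitkina & Kumar 2018).

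The closest on-line problem is that of parking permits (Meyerson 2005), whose randomized competitive ratio is logarithmic in the number of permit types. Appendix D adapts the idea of Meyerson's lower bound. In that problem every permit works and every demand is announced. Here a test may fail to eliminate anything, and the work remaining in a cell is discovered only by doing it. Moreover, our bound remains $O(\log\log n)$ even when the depth is of order $n$.

## 8 Discussion

We have argued that the computational value of a pose hierarchy is captured by a minimum cut, as long as the dependence among the tests is bounded. When each weight is at most the sum of the weights of its children, the coarsest zeros form a minimum cut, and coarse-to-fine testing observes exactly these zeros. For independent tests, (1) then recovers the optimality theorem of Blanchard and Geman. In general the cut lies elsewhere, and the meters find a substitute for it at a loss of $O(\log\log n)$.

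There are limitations. Hypothesis $\mathcal H$ generally fails for logically nested tests, although Theorem 1 still applies to the charge. Theorem 3 says nothing useful when a false alarm can become almost certain. We have not optimized the constant $66$, so the improvement over earlier guarantees is asymptotic, and we report no experiments. Finally, Theorem 5 concerns scanning strategies only. We do not know whether a strategy which moves freely among the poses can satisfy Theorem 1 with an absolute constant.

## Appendix A: Proof of Theorem 1

Fix $x$. We may assume that there is at least one zero. Since $r_v\le s_v$, it suffices to bound the sum of the scales of the observed zeros.

**Essential zeros.** Call a zero *essential* if every zero strictly above it has a strictly larger scale. Only essential zeros are ever tested. Indeed, let $u$ be a zero strictly above $v$ with $s_u\le s_v$. By (2), $\tau_u\le\tau_v$: the thresholds are equal if the scales are equal, and otherwise $\tau_u\le4Ls_u\le Ls_v$. As long as $v$ is untested and not deleted, $u$ is untested and its meter is at least that of $v$. Hence $u$ would be tested first, deleting $v$.

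The essential zeros form a forest under the ancestor relation. Its roots are the coarsest zeros, and the scale decreases by a factor of at least four from parent to child. If $u$ is essential, then $u$ has the smallest scale among the zeros on its chain. Consequently, a zero below $u$ is essential in the whole tree if and only if it is essential in the subtree rooted at $u$.

**A recursion.** For each essential $u$ we define two numbers, working upward. Put $M_u=\infty$ if some pose in the subtree of $u$ has no essential zero strictly below $u$ on its chain. Otherwise put $M_u=\sum_wR_w$, the sum being over the children of $u$ in the forest. Then put
$$R_u=\begin{cases}M_u,&M_u<\tau_u,\\ \tau_u+2s_u,&M_u\ge\tau_u.\end{cases} \tag{4}$$
Since $L>1$, we always have
$$R_u\le(4L+2)s_u\le6Ls_u. \tag{5}$$

Run the algorithm on the subtree of $u$ alone, with the same thresholds and the induced order of the poses. Define the *output* of this run to be the final meter of $u$, plus $2s_u$ if $u$ is tested. We claim that the output is $R_u$.

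If $M_u=\infty$, some pose can be deleted only by $u$. Its infinite deposit forces $u$ to be tested, if this has not happened already, and the output is $\tau_u+2s_u$.

Otherwise every pose lies in the subtree of a child $w$ of $u$ in the forest. Until $u$ is tested, the run inside the subtree of $w$ is the same as the run on that subtree alone. This is because positive answers do not interrupt a deposit, inessential zeros are not tested, and deposits made outside the subtree do not affect its meters. Meanwhile the meter of $u$ accumulates exactly the outputs of these runs, which by induction total $M_u$. So $u$ is tested if and only if $M_u\ge\tau_u$, and its meter then stops at $\tau_u$. This proves the claim.

**The output pays for the zeros.** Let $u$ be a root of the forest. The actual run inside its subtree is the run just considered. Divide the zeros observed there into maximal sequences $v_1,\dots,v_m$ in which $v_{i+1}$ is observed during the deposit set off by $v_i$. The scales increase by a factor of at least four along a sequence, so
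$$\sum_is_{v_i}\le2s_{v_m}.$$
Either $v_m=u$, or the deposit $2s_{v_m}$ is completed and enters the meter of $u$. In both cases this amount is part of the output, and different sequences use different deposits. Therefore
$$Z(T^\circ)\le\sum_{u\text{ a root of the forest}}R_u. \tag{6}$$

**The loss at one node.** Let $\tau$ be distributed as in (2). For a fixed finite $z\ge0$, let $g(z)=z$ if $z<\tau$ and $g(z)=\tau+2s$ otherwise. We claim that
$$E\,g(z)\le(1+\varepsilon)z,\qquad\varepsilon=e^{-L}=\frac1{5h}. \tag{7}$$
For $z<2Ls$ we have $g(z)=z$. For $2Ls\le z\le4Ls$, write $z=2s(2L-t)$ with $0\le t\le L$. Then $\tau\le z$ exactly when $\xi_s\ge t$, and
$$\begin{aligned}
E\,g(z)-z&=2s\,E\big[(1-(\min\{\xi_s,L\}-t))\,\mathbf 1_{\{\xi_s\ge t\}}\big]\\
&=2s\Big(e^{-t}-\int_t^Le^{-y}\,dy\Big)\\
&=2s\,e^{-L}\ \le\ \varepsilon z .
\end{aligned}$$
For $z>4Ls$ we have $g(z)=g(4Ls)$. This proves (7).

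Now $M_u$ depends only on thresholds at scales smaller than $s_u$, and so is independent of $\tau_u$. Hence, whenever $M_u$ is finite,
$$E\,R_u\le(1+\varepsilon)\,E\,M_u. \tag{8}$$

**Choice of a cut.** Start with a minimum cut. Replace each member by the coarsest zero of smallest scale on its chain; this zero is essential. Then discard any member lying strictly below another. The result is a cut $Q$ of pairwise incomparable essential zeros, with
$$W:=\sum_{w\in Q}s_w\le4Y(x).$$
Say that an essential zero is *above* $Q$ if it is a strict ancestor of a member of $Q$. Every root of the forest is in $Q$ or above $Q$. If $u$ is above $Q$, the chain of every pose below $u$ meets $Q$ strictly below $u$. Thus $M_u$ is finite, and every child of $u$ in the forest is in $Q$ or above $Q$.

**Very large scales cause no loss.** We show by upward induction that, for $u$ above $Q$,
$$M_u\ge\tau_u\quad\Longrightarrow\quad s_u^{1/5}\le\sum_{w\in Q,\ w\text{ below }u}s_w^{1/5}. \tag{9}$$
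Expand $M_u$ repeatedly by (4), stopping at members of $Q$ and at nodes $w$ with $M_w\ge\tau_w$. This gives $M_u=\sum_{w\in B}R_w$, where $B$ is a set of pairwise incomparable nodes with $s_w\le s_u/4$. If $M_u\ge\tau_u\ge2Ls_u$, then (5) yields $\sum_{w\in B}s_w\ge s_u/3$. Hence
$$\sum_{w\in B}\Big(\frac{s_w}{s_u}\Big)^{1/5}\ \ge\ 4^{4/5}\sum_{w\in B}\frac{s_w}{s_u}\ \ge\ \frac{4^{4/5}}3\ >\ 1,$$
since $4^4>3^5$. Applying the induction hypothesis to the members of $B$ outside $Q$ proves (9).

By Hölder's inequality, $\big(\sum_{w\in Q}s_w^{1/5}\big)^5\le n^4W$. So if $u$ is above $Q$ and $s_u>n^4W$, then $R_u=M_u$ for every value of the thresholds.

**Conclusion.** For $w\in Q$, let $k_w$ be the number of essential strict ancestors of $w$ with scale at most $n^4W$. Starting from (6), apply (8) at these ancestors, the identity $R_u=M_u$ at the other nodes above $Q$, and (5) on $Q$. We obtain
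$$E\,Z(T^\circ)\le6L\sum_{w\in Q}s_w(1+\varepsilon)^{k_w}.$$
If $h=D$, then $k_w\le D$ and the sum is at most $e^{1/5}W$.

If $h=\ln n$, we use the fact that the ancestors counted by $k_w$ have distinct scales in $(s_w,n^4W]$. Thus $k_w\le\ln(n^4W/s_w)$. Since $\varepsilon<1$, Hölder's inequality gives
$$\sum_{w\in Q}s_w(1+\varepsilon)^{k_w}\ \le\ (n^4W)^{\varepsilon}\sum_{w\in Q}s_w^{1-\varepsilon}\ \le\ n^{5\varepsilon}W\ =\ eW .$$
In both cases $E\,Z(T^\circ)\le24eL\,Y(x)\le K\,Y(x)$. ∎

## Appendix B: Proof of Theorem 3

Let $Y^{(i)}$ be the minimum weight of a cut in the tree formed by the first $i$ chains, with $Y^{(0)}=0$. The increment $\Delta_i=Y^{(i)}-Y^{(i-1)}$ is nonnegative and $\mathcal F_i$-measurable.

Let $J$ be the number of poses preceding the first chain of ones, or the total number of poses if $F=0$. All zeros observed by $T_F^\circ$ are observed while it visits the first $J$ poses. During that time it behaves as $T^\circ$ does on the tree formed by their chains. Since $J$ depends only on $x$, Theorem 1 applies to that tree and gives
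$$E_0Z(T^\circ_F)\le K\,E_0Y^{(J)}=K\sum_iE_0[\Delta_i\mathbf 1_{G_i}].$$
By (3),
$$E_0[\Delta_i\mathbf 1_{\{F=0\}}]=E_0\big[\Delta_i\,P_0(F=0\mid\mathcal F_i)\big]\ge\delta\,E_0[\Delta_i\mathbf 1_{G_i}].$$
Summing over $i$,
$$E_0Z(T^\circ_F)\le\frac K\delta\,E_0[Y\mathbf 1_{\{F=0\}}].$$
On $\{F=0\}$, any strategy $T$ which evaluates $F$ observes a cut, so the last expectation is at most $E_0Z(T)$. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 4

First suppose $b=1$.

**The strategy.** In round $j=1,\dots,k$, let $O$ be the set of zeros observed in earlier rounds. Call a pose *active* if its chain contains fewer than $j$ members of $O$. Run $T^\circ$, with fresh thresholds, on the tree formed by the active chains. Every previously observed test is treated as positive and is not performed again.

By induction, after round $j$ every chain either contains $j$ observed zeros or has been observed entirely. Hence the strategy is $k$-complete. By Theorem 1, the expected charge in round $j$, given the past, is at most $K$ times the minimum cut weight $V_j$ for that round. It suffices to prove that
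$$V_j\le Y_j-Y_{j-1},\qquad Y_0=0. \tag{10}$$

**Increments of the optimum.** Let $M$ exceed the sum of all the weights. In the subtree of $v$, let $U_v(i)$ be the minimum, over sets of zeros, of their weight plus a penalty. The penalty is $M$ for each unit by which a path from $v$ to a leaf falls short of containing $i$ members of the set.

Write $U_v^-(i)$ for the sum of $U_w(i)$ over the children $w$ of $v$, with $U_v^-(i)=Mi$ at a leaf. Denote the increments $U_v(i)-U_v(i-1)$ by $d_v(i)$, and similarly $d_v^-(i)$, with $d_v(0)=d_v^-(0)=0$.

If $x_v=1$, then $U_v=U_v^-$. If $x_v=0$, then for $i\ge1$,
$$U_v(i)=\min\{U_v^-(i),\ r_v+U_v^-(i-1)\}.$$
It follows by induction that all the sequences of increments are nondecreasing. At a zero, $(d_v(i))_{i\ge1}$ is obtained by inserting $r_v$ in its proper place in $(d_v^-(i))_{i\ge1}$. In particular,
$$d_v(i)\ge d_v^-(i-1),\qquad d_v(i)\ge\min\{r_v,d_v^-(i)\}. \tag{11}$$

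**Comparison with one round.** Consider the paths from $v$ to a leaf which contain fewer than $i$ members of $O$. Let $m_v(i)$ be the least cost of meeting these paths with zeros outside $O$, paying $M$ for each path not met. Define $m_v^-(i)$ by summing over the children; at a leaf, put $m_v^-(0)=0$ and $m_v^-(i)=M$ for $i\ge1$. Then, for $i\ge1$,
$$m_v(i)=\begin{cases}m_v^-(i),&x_v=1,\\ m_v^-(i-1),&v\in O,\\ \min\{r_v,m_v^-(i)\},&\text{otherwise.}\end{cases}$$
By (11) and induction, $m_v(i)\le d_v(i)$ for all $v$ and $i$.

Let $q$ be the number of poses with $z_\ell<j$. By the choice of $M$, at the root we have
$$d(j)=Y_j-Y_{j-1}+Mq.$$
At the start of round $j$, the active poses with no zero outside $O$ are exactly these $q$ poses. Hence $m(j)=V_j+Mq$ at the root, and (10) follows.

**Shared tests.** For general $b$, regard the copies of a test as separate nodes and simulate the strategy above, storing each answer when it is first obtained. This can only reduce the charge. A set of tests which is feasible in the definition of $Y_k$ gives a feasible set of nodes with at most $b$ times its weight. The expected charge is therefore at most $bK\,Y_k(x)$.

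Finally, every $k$-complete strategy has charge at least $Y_k(x)$, and Lemma 1 gives the statement about mean cost. ∎

## Appendix D: Proof of Theorem 5

**The hierarchy.** Fix an integer $N\ge2$ and put $\mu=2-2^{1-N}\in[3/2,2)$. The tree $H_0$ is a single node of cost $1$ whose test is always zero.

For $j\ge1$, the root of $H_j$ has cost $2\mu^j$ and its test is always zero. Below it is a path of $N-1$ *gates*, each of which is positive with probability $1/2$. One copy of $H_{j-1}$ is attached to the root, and one to each gate. The copies are visited from the top of the path to the bottom. All the gates are independent, and their cost will be chosen small.

We use the tree $H_J$ with $J=2^{N-1}$. It has $n\le(2N)^J$ nodes, so $\ln\ln n\le N$.

Call a pose *exposed* if every gate on its chain is positive. In $H_j$, the number $\nu$ of copies of $H_{j-1}$ reached through positive gates has mean $\mu$ and equals $N$ with probability $2^{1-N}$. The mean number of exposed poses in $H_j$ is therefore $\mu^j$.

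**Scanning strategies.** Every exposed pose must be eliminated by the root of a copy of some $H_j$, tested while that pose or an earlier one is current.

Suppose such a root is tested while $\ell$ is current. This event is determined by the strategy's randomness and by the gates on the chains up to that of $\ell$. Condition on these. At each level $i\le j$, the later copies of $H_{i-1}$ lie behind gates on which we have not conditioned, and the mean number of them reached is at most $\frac12+\frac14+\cdots=1$. The conditional mean number of exposed poses below the tested root, from $\ell$ onward, is thus at most
$$1+\sum_{i=1}^j\mu^{i-1}.$$
This equals $1$ for $j=0$ and is at most $2\mu^j$ for $j\ge1$. In either case it is at most the cost of the test. Summing over all tests and all $\ell$, every scanning strategy has mean cost at least $\mu^J$.

**A better strategy.** Choose the cost of the gates so that their total is at most $\mu^J/N$. Perform all of them, and then perform the cheapest set of other tests which eliminates the exposed poses. In $H_j$, the cost $S_j$ of this second step satisfies $S_0=1$ and
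$$S_j=\min\Big\{2\mu^j,\ \sum_{i=1}^{\nu}S_{j-1}^{(i)}\Big\},$$
where the summands are independent copies of $S_{j-1}$, independent of $\nu$.

Put $e_j=E_0S_j/\mu^j$. Retaining the saving from the minimum only on $\{\nu=N\}$, and using Jensen's inequality,
$$e_j\ \le\ e_{j-1}-2^{1-N}\Big(\frac{Ne_{j-1}}\mu-2\Big)^+ .$$
The sequence starts at $1$ and is nonnegative and nonincreasing. It drops by at least $2^{1-N}$ whenever $e_{j-1}\ge6/N$. Since $J=2^{N-1}$, it follows that $e_J<6/N$.

The strategy therefore has mean cost at most $7\mu^J/N$, and the ratio of the two costs is at least $N/7\ge\frac17\ln\ln n$. ∎
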